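# On the necessity of averaging in penalty term-based dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectories of the Boţ–Csetnek penalty system for $0\in Ax+Dx+N_C(x)$ converge weakly in the ergodic sense. We ask for which operators $M=A+D+N_C$ the averaging can be dropped, assuming that the product of step size and penalty parameter stays away from zero. Let $C$ be a hyperplane in which the domain of $M$ has dense span, and let $M$ be strictly monotone at its zero, placed at the origin. We prove that weak convergence holds for all admissible parameters and decompositions of $M$ if and only if a differential inequality involving the Fitzpatrick function of $M$ has no nonzero bounded solution on the real line. If such an $M$ is linear, then for each fixed choice of admissible parameters the criterion is *strong* convergence of the semigroup generated by $-M$, although this semigroup always converges weakly. We also give an example, with $C$ of infinite codimension, $A$ bounded and skew-adjoint, and a gradient penalty, in which the semigroup converges weakly and some penalty trajectories do not.

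**Key Words.** dynamical systems, monotone inclusions, penalty schemes, weak convergence, Fitzpatrick function, contraction semigroups

**AMS subject classification.** 34G25, 47D06, 47H05, 47J25

## 1 Introduction and preliminaries

Penalty methods for the constrained variational inequality
$$0\in Mx,\qquad M:=A+D+N_C,\tag{1}$$
replace the normal cone to $C=\operatorname{zer}B$ by $\beta B$ and let $\beta$ grow in time. Attouch and Czarnecki [5] studied this approach in continuous time, for $D=0$ and $B$ a convex subdifferential, and proved weak convergence of the time averages under an integrability condition. Forward-backward schemes followed in [6]. Boţ and Csetnek [9] proved weak ergodic convergence for a forward-backward dynamical system with cocoercive $D$ and $B$; see [4, 15] for later developments. In these works, convergence without averaging comes from additional structure, such as strong monotonicity of $A$, convex potentials, or a Tikhonov term.

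Averaging cannot always be avoided, as a rotation of the plane shows [5, Remark 2.1]. In that example, however, the *constrained flow*
$$y'(s)+My(s)\ni0\tag{2}$$
does not converge either. The penalized dynamics is expected to behave like (2) (see [5, Section 2]), and weak convergence does pass from a contraction semigroup to its almost-orbits [2, Proposition 9]. One may therefore hope to remove the averaging from the theorem of [9] whenever (2) converges weakly. We show that this is false, and we identify the condition that replaces it.

In Section 2 we treat problems whose unique solution is $0$. Under the hypotheses of [9] and two mild additional ones, the trajectories converge weakly provided that
$$\varphi_M(\xi(s),-\xi'(s))\le0\quad\forall s\in\mathbb R$$
has no nonzero bounded solution, where $\varphi_M$ is the Fitzpatrick function of $M$. In Section 3 we prove the converse when $C$ is a hyperplane and $M$ is strictly monotone at $0$: from any nonzero bounded solution we construct a decomposition of $M$ and a trajectory without weak limit. If $M$ is odd, this can be done for every admissible choice of parameters. If $M$ is linear, we also determine the closure of the set of possible weak cluster points (Theorem 12). Section 4 shows that weak convergence can be lost even when $A$ is bounded and linear. To our knowledge, neither the criterion nor such counterexamples have appeared in the literature.

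We borrow several ideas. Lemma 4 is a variant of the Lyapunov estimates of [9]. The polygon in Lemma 10 is in the spirit of Genel and Lindenstrauss [13], Baillon [7] and Hundal [14]. Their examples, like the recent one for Cesàro means in [8], concern the failure of *strong* convergence in autonomous dynamics. Completing a curve to a stationary one is a device from the theory of harmonizable processes [1]. The link between strong stability of a linear semigroup and bounded complete trajectories of its adjoint is classical [16].

Throughout, $\mathcal H$ is a real Hilbert space, $\rightharpoonup$ denotes weak convergence, and cluster points are sequential. We write $\operatorname{Gr}M$, $\operatorname{dom}M$, $\operatorname{ran}M$, $\operatorname{zer}M$ and $J_M=(\operatorname{Id}+M)^{-1}$ for the graph, domain, range, zeros and resolvent of $M$, and $\sigma_C$ for the support function of $C$. For $M$ maximally monotone, the Fitzpatrick function [11]
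$$\varphi_M(x,u)=\sup_{(w,w^*)\in\operatorname{Gr}M}\{\langle x,w^*\rangle+\langle w,u\rangle-\langle w,w^*\rangle\}$$
majorizes $\langle x,u\rangle$, and equals it exactly on $\operatorname{Gr}M$. For each initial point in $\operatorname{dom}M$, the inclusion (2) has a unique Lipschitz solution on $[0,+\infty)$ [10, Theorem 3.1], which we call an *orbit*. An operator $B$ is $\mu$-cocoercive if $\langle x-y,Bx-By\rangle\ge\mu\|Bx-By\|^2$ for all $x,y$.

**Problem 1.** Solve (1), where $A:\mathcal H\rightrightarrows\mathcal H$ is maximally monotone, $D:\mathcal H\to\mathcal H$ is cocoercive, $B:\mathcal H\to\mathcal H$ is $\mu$-cocoercive with $\mu>0$, and $C=\operatorname{zer}B\neq\emptyset$.

## 2 The dynamical system and a criterion for weak convergence

The system of [9] is
$$\dot x(t)+x(t)=J_{\lambda(t)A}\big(x(t)-\lambda(t)Dx(t)-\lambda(t)\beta(t)Bx(t)\big),\qquad x(0)=x_0.\tag{3}$$
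We study it under the following hypotheses.

- **(H1)** $\lambda,\beta:[0,+\infty)\to(0,+\infty)$ are continuous.
- **(H2)** $A+N_C$, and hence $M$, is maximally monotone, and $\operatorname{zer}M=\{0\}$.
- **(H3)** $\lambda\in L^2([0,+\infty))\setminus L^1([0,+\infty))$.
- **(H4)** $0<\liminf_{t\to+\infty}\lambda(t)\beta(t)\le\limsup_{t\to+\infty}\lambda(t)\beta(t)<2\mu$.
- **$(H_{fitz})$** $\int_0^{+\infty}\lambda\beta\big[\sup_{u\in C}\varphi_B(u,p/\beta)-\sigma_C(p/\beta)\big]\,dt<+\infty$ for all $p\in\operatorname{ran}N_C$.

With $\mu$ fixed, we call $(\lambda,\beta)$ *admissible* if it satisfies (H1), (H3) and (H4). Put $\Lambda(t)=\int_0^t\lambda$. Dots denote derivatives in $t$, and primes denote derivatives in the slow time $s=\Lambda(t)$.

**Remark 2.** (a) The vector field in (3) is continuous and globally Lipschitz in $x$, locally uniformly in $t$. Hence trajectories exist and are unique, and $x_0\mapsto x(t_0)$ is a homeomorphism of $\mathcal H$ for every $t_0$.

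(b) By the main theorem of [9], $\Lambda(t)^{-1}\int_0^t\lambda x$ converges weakly to a zero of $M$. That theorem needs neither uniqueness of the zero nor the lower bound in (H4). In our setting it implies that a trajectory with a nonzero weak cluster point has no weak limit.

**Definition 1.** Let $M$ be maximally monotone with $0\in M0$. A *Fitzpatrick curve* of $M$ is a bounded $C^1$ map $\xi:\mathbb R\to\mathcal H$ with $\varphi_M(\xi,-\xi')\le0$, that is,
$$\langle\xi(s),w^*\rangle-\langle\xi'(s),w\rangle\le\langle w,w^*\rangle\qquad\forall s\in\mathbb R,\ \forall(w,w^*)\in\operatorname{Gr}M.\tag{4}$$
It is *regular* if it has bounded derivatives of all orders. We say that $M$ has the *Liouville property* if its only Fitzpatrick curve is $\xi\equiv0$.

**Remark 3.** The Fitzpatrick curves form a convex set that is invariant under time translations. Convolution with a smooth, compactly supported probability density turns a Fitzpatrick curve into a regular one and does not increase $\sup\|\xi\|$. In particular, every Fitzpatrick curve is a pointwise limit of regular ones.

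In the next two lemmas, (H1)–(H4) and $(H_{fitz})$ hold, $x$ is a trajectory of (3), and $X=x\circ\Lambda^{-1}$.

**Lemma 4.** *The limit $r=\lim_{t\to+\infty}\|x(t)\|$ exists, and all weak cluster points of $x$ lie in $C$. For every $(w,w^*)\in\operatorname{Gr}M$,*
$$\langle X(b)-X(a),w\rangle\ge\int_a^b\langle X(s)-w,w^*\rangle\,ds-o(1)\tag{5}$$
*as $a\to+\infty$, uniformly in $b\ge a$.*

**Proof.** Write $w^*=v+Dw+p$ with $v\in Aw$ and $p\in N_C(w)$. Put $\kappa=\lambda\beta$, and take $t$ so large that $\kappa\le2\mu$. By (3) and the monotonicity of $A$,
$$\langle x+\dot x-w,\ \dot x+\kappa Bx+\lambda(Dx+v)\rangle\le0.$$
We have $\langle x-w,Dx+v\rangle\ge\langle x-w,w^*-p\rangle$, as well as
$$\kappa\|\dot x\|\|Bx\|\le\tfrac23\|\dot x\|^2+\tfrac38\kappa^2\|Bx\|^2\le\tfrac23\|\dot x\|^2+\tfrac34\kappa\langle x-w,Bx\rangle,$$
$$\lambda\|\dot x\|\|Dx+v\|\le\tfrac1{12}\|\dot x\|^2+3\lambda^2\|Dx+v\|^2,$$
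$$\lambda\langle x-w,p\rangle-\tfrac\kappa8\langle x-w,Bx\rangle\le\tfrac\kappa8\big[\varphi_B(w,8p/\beta)-\sigma_C(8p/\beta)\big]=:h.$$
The function $h$ is integrable by $(H_{fitz})$. Together these estimates give
$$\frac{d}{dt}\frac12\|x-w\|^2+\lambda\langle x-w,w^*\rangle+\frac14\|\dot x\|^2+\frac{\mu\kappa}8\|Bx\|^2\le h+3\lambda^2\|Dx+v\|^2.\tag{6}$$

Take first $(w,w^*)=(0,0)$. Since $D$ is Lipschitz and $\lambda\in L^2$, Gronwall's lemma shows that $x$ is bounded. The right-hand side of (6) is therefore integrable for every $(w,w^*)$. It follows that $r$ exists, that $\dot x\in L^2$ and, by (H4), that $Bx\in L^2$. As $Bx$ is uniformly continuous, $Bx(t)\to0$. Since $B$ is maximally monotone, every weak cluster point of $x$ is a zero of $B$.

Finally, integrating (6) and using $\|X(b)\|^2-\|X(a)\|^2\to0$ gives (5). ∎

**Lemma 5.** *For every weak cluster point $\bar x$ of $x$ and every $w\in\operatorname{dom}M$,*
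$$|\langle\bar x,w\rangle|\le\sup\big\{|\langle\xi(0),w\rangle|:\ \xi\text{ is a Fitzpatrick curve of }M,\ \sup\|\xi\|\le r\big\}.$$

**Proof.** Set $X(s)=x_0$ for $s<0$, and let $X(s_k)\rightharpoonup\bar x$ with $s_k\to+\infty$. Along a subsequence, $X(s_k+\cdot)$ converges weakly in $L^2(\mathbb R,e^{-|s|}ds;\mathcal H)$ to some $\zeta$. For a smooth, compactly supported probability density $\theta$ and every $s$,
$$\int\theta(\tau)X(s_k+s+\tau)\,d\tau\rightharpoonup\xi(s):=\int\theta(\tau)\zeta(s+\tau)\,d\tau.$$
The map $\xi$ is smooth and $\|\xi\|\le r$. Averaging (5) and letting $k\to+\infty$ shows that $\xi$ satisfies (5) without error term, for all $a\le b$ and all points of $\operatorname{Gr}M$. Differentiation gives (4).

Now fix $w^*\in Mw$ and put $c=(\sup\|X\|+\|w\|)\|w^*\|$. If $\theta$ is supported in $[0,\delta]$, then (5) with $a=s_k$ and $b=s_k+\tau$ yields $\langle\bar x,w\rangle\le\langle\xi(0),w\rangle+c\delta$. If $\theta$ is supported in $[-\delta,0]$, then (5) with $a=s_k+\tau$ and $b=s_k$ yields $\langle\bar x,w\rangle\ge\langle\xi(0),w\rangle-c\delta$. Let $\delta\downarrow0$. ∎

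**Theorem 6.** *Assume (H1)–(H4), $(H_{fitz})$ and $C\subseteq\overline{\operatorname{span}}\operatorname{dom}M$.*

*(i) If $M$ has the Liouville property, then every trajectory of (3) converges weakly to $0$.*

*(ii) If all orbits of (2) converge strongly to $0$, then $M$ has the Liouville property.*

**Proof.** (i) By Lemmas 4 and 5, the trajectory is bounded, and each weak cluster point lies in $C$ and is orthogonal to $\operatorname{dom}M$. Hence it is $0$.

(ii) Let $\xi$ be a Fitzpatrick curve, and let $y$ be the orbit starting at $w\in\operatorname{dom}M$. Inequality (4), applied to the pair $(y,-y')$, says that $\langle\xi,y\rangle-\frac12\|y\|^2$ is nondecreasing. This function tends to $0$. Thus $\langle\xi(0),w\rangle\le\frac12\|w\|^2$ on $\overline{\operatorname{dom}M}$.

Next apply (4) to $w=J_{\varepsilon M}\xi(0)$ and $w^*=(\xi(0)-w)/\varepsilon$. Since $\|w\|\le\|\xi(0)\|$, we get $\|\xi(0)-w\|^2\le\varepsilon\|\xi'(0)\|\|\xi(0)\|$. So $\xi(0)\in\overline{\operatorname{dom}M}$, and the previous inequality gives $\xi(0)=0$. By translation, $\xi\equiv0$. ∎

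## 3 Necessity of the criterion

In this section $C=\{n\}^\perp$ for a unit vector $n\in\mathcal H$, and $T:C\rightrightarrows C$ is maximally monotone in the Hilbert space $C$. We assume:

- **(H5)** $0\in T0$, $\ \overline{\operatorname{span}}\operatorname{dom}T=C$, and $\langle w,w^*\rangle>0$ whenever $(w,w^*)\in\operatorname{Gr}T$ and $w\ne0$.

The operator $T+N_C$ is maximally monotone in $\mathcal H$, and its only zero is $0$. It has the same Fitzpatrick curves as $T$, because testing (4) with the pairs in $\{0\}\times\mathbb Rn$ forces $\xi(s)\in C$.

**Definition 2.** For an admissible pair $(\lambda,\beta)$, a *realization* of $T$ is a triple $(A,D,B)$ as in Problem 1 that satisfies (H2), $(H_{fitz})$, $\operatorname{zer}B=C$ and $A+D+N_C=T+N_C$.

All realizations constructed in this section have
$$D=0,\qquad Bx=\mu^{-1}\langle x,n\rangle n,\tag{7}$$
which is the usual quadratic penalty. Here $\varphi_B(u,cn)=\mu c^2/4$ for $u\in C$ and $c\in\mathbb R$. So $(H_{fitz})$ reduces to $\int_0^{+\infty}\lambda/\beta<+\infty$, which holds for every admissible pair.

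The first lemma lets us prescribe a trajectory. We lift a curve $\gamma$ in $C$ to a small height $\nu$ above $C$ and define $A$ along the lifted curve. The normal component of $A$ on $C$ does not affect $A+N_C$, and we use it to restore monotonicity.

**Lemma 7.** *Let $(\lambda,\beta)$ be admissible. Let $\gamma:[0,+\infty)\to C$ be bounded, Lipschitz and piecewise $C^1$, with right derivative $\gamma'$. Let $\nu,q:[0,+\infty)\to(0,+\infty)$ be nonincreasing and nondecreasing, respectively. Assume that:*

*(a) $\langle\gamma(s)-\gamma(\tau),\gamma'(s)-\gamma'(\tau)\rangle\le(\nu(s)-\nu(\tau))(q(\tau)-q(s))$ for $0\le s\le\tau$;*

*(b) $-\langle\gamma(s),\gamma'(s)\rangle\ge\nu(s)q(s)$ for all large $s$;*

*(c) for each $(w,w^*)\in\operatorname{Gr}T$, $\ \langle\gamma(s),w^*\rangle-\langle\gamma'(s),w\rangle\le\langle w,w^*\rangle$ for all large $s$;*

*(d) $\int_0^{+\infty}\big[\nu(\Lambda(t))^2+q(\Lambda(t))^2\lambda(t)/\beta(t)\big]dt<+\infty$.*

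*Then $T$ has a realization of the form (7) such that, for every $\varepsilon>0$ and all $x_0$ in some nonempty open set,*
$$\limsup_{t\to+\infty}\|x(t)-\gamma(\Lambda(t))\|\le\varepsilon.$$

**Proof.** By (a), the set
$$G_1=\{(\gamma(s)+\nu(s)n,\ -\gamma'(s)-q(s)n):s\ge0\}$$
is monotone. For each $(w,w^*)\in\operatorname{Gr}T$ there is $\ell=\ell(w,w^*)\ge0$ such that
$$\langle\gamma(s)-w,-\gamma'(s)-w^*\rangle+\nu(s)(\ell-q(s))\ge0\quad\forall s\ge0.\tag{8}$$
Indeed, (b) and (c) give (8) for large $s$ and any $\ell\ge0$. On the remaining bounded interval, $\nu$ is bounded away from zero, so a large $\ell$ suffices.

The set $G_2=\{(w,w^*-\ell(w,w^*)n):(w,w^*)\in\operatorname{Gr}T\}$ is monotone, and by (8) so is $G_1\cup G_2$. Let $A$ be a maximally monotone extension of this union. The monotone operator $A+N_C$ extends $T+N_C$, so the two are equal.

Let $x$ be a trajectory, and evaluate $\gamma,\gamma',\nu,q$ at $\Lambda(t)$. Put
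$$h=\langle x,n\rangle,\qquad\kappa=\lambda\beta/\mu,\qquad a=-\gamma'-qn,\qquad F=\kappa hn+\lambda a.$$
For large $t$ we have $\kappa\le2$. Since $a\in A(\gamma+\nu n)$, monotonicity gives $\langle x+\dot x-\gamma-\nu n,\dot x+F\rangle\le0$. Therefore
$$\langle x-\gamma,\dot x+F\rangle\le-\langle\dot x-\nu n,\dot x+F\rangle\le\tfrac14\|F+\nu n\|^2\le\tfrac34\kappa h^2+\tfrac34\|\lambda a+\nu n\|^2.$$
The left-hand side equals $\frac d{dt}\frac12\|x-\gamma\|^2+\kappa h^2-\lambda qh$, and $\lambda qh\le\frac14\kappa h^2+\mu q^2\lambda/\beta$. Hence, almost everywhere,
$$\frac d{dt}\frac12\|x-\gamma\|^2\le\mu q^2\frac\lambda\beta+\frac34\|\lambda a+\nu n\|^2.$$
The right-hand side does not depend on $x$. It is integrable by (d), (H3) and $\lambda^2\le2\mu\lambda/\beta$. So, for $t_0$ large, every trajectory with $\|x(t_0)-\gamma(\Lambda(t_0))\|<\varepsilon/2$ has the required property. Remark 2(a) completes the proof. ∎

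Condition (b) makes $\|\gamma\|$ decrease, whereas the norm of a Fitzpatrick curve is nondecreasing. We will make up the difference with a component that tends weakly to zero. The next lemma provides it.

**Lemma 8.** *The norm of a Fitzpatrick curve $\xi$ of $T$ is nondecreasing. If $\xi$ is regular, then $\xi(\tau_k)\rightharpoonup0$ for some sequence $\tau_k\to+\infty$.*

**Proof.** The first claim follows from $-\langle\xi,\xi'\rangle\le\varphi_T(\xi,-\xi')\le0$. If $\langle\xi(s),\xi'(s)\rangle=0$, then equality holds throughout. In that case $(\xi(s),-\xi'(s))\in\operatorname{Gr}T$, and $\xi(s)=0$ by (H5).

Let $\xi$ be regular. Its range lies in a ball of a separable closed subspace, on which the weak topology is compact and metrizable. The set $\Omega$ of weak cluster points of $\xi$ at $+\infty$ is thus weakly compact and has an element $y$ of least norm. Let $\xi(\tau_k)\rightharpoonup y$ with $\tau_k\to+\infty$.

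By the Arzelà–Ascoli theorem we may assume that $\xi(\tau_k+\cdot)$ and $\xi'(\tau_k+\cdot)$ converge weakly at every point. The limits are Lipschitz and have the form $\zeta$ and $\zeta'$. Then $\zeta$ is a Fitzpatrick curve with values in $\Omega$, so $\|\zeta\|^2$ attains its minimum at $0$. Hence $\langle\zeta(0),\zeta'(0)\rangle=0$, and $y=\zeta(0)=0$. ∎

**Lemma 9.** *Consider the admissible pair $\lambda(t)=1/((t+e)\ln(t+e))$, $\beta=\mu/\lambda$. Let $\xi\not\equiv0$ be a regular Fitzpatrick curve of $T$. Then there are $\gamma,\nu,q$ as in Lemma 7 such that $\xi(0)/2$ is a weak cluster point of $\gamma$.*

**Proof.** Let $r=\sup\|\xi\|$. By Lemma 8 there are unit vectors $a_k\rightharpoonup0$, $k\ge0$, that are positive multiples of values of $\xi$. We may assume $\langle a_k,a_{k+1}\rangle\ge-1/2$. Fix a smooth $\theta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $s\in[k,k+1]$, the vector
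$$(1-\theta(s-k))a_k+\theta(s-k)a_{k+1}$$
has norm at least $1/2$. Let $z(s)$ be its normalization. Then $z'$ and $z''$ are bounded, and $z(s)\rightharpoonup0$, $z'(s)\rightharpoonup0$.

Fix a smooth $\chi:\mathbb R\to[0,1/2]$ supported in $[-1,1]$ with $\chi(0)=1/2$, and set
$$y(s)=\sum_{k\ge1}\chi\Big(\frac{s-2k^2}k\Big)\xi(s-2k^2).$$
The summands have disjoint supports. Define
$$\gamma=y+\omega z,\qquad\omega=-\langle y,z\rangle+\sqrt{\langle y,z\rangle^2+r^2+e^{-s/2}-\|y\|^2}>0,$$
so that $\|\gamma(s)\|^2=r^2+e^{-s/2}$. The radicand is at least $3r^2/4$, so $\omega$ and $\gamma$ are bounded together with their first two derivatives. Both $\omega z$ and $(\omega z)'$ tend weakly to $0$. In particular, $\gamma(2k^2)\rightharpoonup\xi(0)/2$.

We first check (c). For $w=0$ it follows from (4), because $\gamma(s)$ is a nonnegative combination of values of $\xi$. For $w\neq0$, the derivatives of the cutoffs tend to zero, so (4) and (H5) give
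$$\limsup_{s\to+\infty}\big(\langle\gamma(s),w^*\rangle-\langle\gamma'(s),w\rangle\big)\le\tfrac12\langle w,w^*\rangle<\langle w,w^*\rangle.$$

Choose $K>\sup\|\gamma'\|\cdot\sup\|\gamma''\|$ and put
$$\nu(s)=\exp(-e^s/2-s),\qquad q(s)=4K\exp(e^s/2).$$
Then $|\nu'|q'\ge K$. By the Cauchy–Schwarz inequality,
$$(\nu(s)-\nu(\tau))(q(\tau)-q(s))\ge\Big(\int_s^\tau\sqrt{|\nu'|q'}\Big)^2\ge K(\tau-s)^2,$$
which gives (a). Condition (b) reads $e^{-s/2}/4\ge4Ke^{-s}$ and holds for large $s$. Finally, $s=\ln\ln(t+e)$ and $1/\lambda=\exp(e^s+s)$, so the integral in (d) equals $(1+16K^2/\mu)\int_0^{+\infty}e^{-s}ds$. ∎

This construction uses the very fast growth of $\beta$ in slow time. For arbitrary parameters we need a curve for which the left-hand side of (a) is nonpositive over long intervals. We build it from a polygon.

Let $(e_k)_{k\ge1}$ be the canonical basis of $\ell^2$. For each $k$, divide the quarter circle from $e_k$ to $e_{k+1}$ into $4^k$ equal arcs. List the division points in order as $z_0=e_1,z_1,\dots$, and let $\alpha_j$ be the angle between $z_{j-1}$ and $z_j$. Let $\mathcal J_k$ be the set of indices $j$ whose arc lies on the $k$-th quarter circle. Define
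$$R_0=1,\qquad R_j=R_{j-1}\cos2\alpha_j,\qquad P_j=R_jz_j,\qquad d_j=P_{j-1}-P_j.$$
Since $\sum\alpha_j^2<+\infty$, the numbers $R_j$ decrease to some $R\in(0,1)$. Also $\|d_j\|\le\alpha_j+2\alpha_j^2\le2\alpha_j<1$, whence
$$\sum_k\Big(\sum_{j\in\mathcal J_k}\|d_j\|^2\Big)^{1/2}<+\infty.\tag{9}$$

Given times $0=s_0<s_1<\cdots$ tending to $+\infty$, put $I_j=[s_{j-1},s_j)$ and $m_j=1/(s_j-s_{j-1})$. Let $g=(g_k)_{k\ge1}$ be the piecewise affine curve with $g(s_j)=P_j$, so that $g'=-m_jd_j$ on $I_j$. Let $c_k$ be the time at which $g$ is a multiple of $e_k$. The coordinates of $g$ are nonnegative, only $g_k$ and $g_{k+1}$ can be nonzero on $[c_k,c_{k+1}]$, and $\|g(s)\|\to R$.

**Lemma 10.** *We have $\langle d_j,P_j\rangle>0$ and $\delta_j:=\min\{\|d_j\|^2,\langle d_j,d_{j+1}\rangle\}>0$. If $m_{j+1}\le\delta_jm_j$, then, for either choice of sign,*
$$\langle g(s)\pm g(\tau),g'(s)\pm g'(\tau)\rangle\le0\qquad\forall s,\tau\in I_j\cup I_{j+1}.$$

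**Proof.** The components of $d_j$ and $d_{j+1}$ along $z_j$ are $R_{j-1}\cos\alpha_j-R_j>0$ and $R_j-R_{j+1}\cos\alpha_{j+1}>0$. Their components orthogonal to $z_j$ point in the same direction, unless $z_j$ is a basis vector, in which case they are orthogonal. This proves the first two claims.

The angle between $z_{j-1}$ and $z_{j+1}$ is at most $2\alpha_j$, so $\langle d_j,z_{j+1}\rangle\ge R_{j-1}\cos2\alpha_j-R_j=0$. Thus $d_j$ and $d_{j+1}$ have nonnegative inner products with $P_{j+1}$. The same then holds for $P_j=P_{j+1}+d_{j+1}$ and $P_{j-1}=P_j+d_j$. This settles the plus sign.

For the minus sign, only the case $s\in I_j$, $\tau\in I_{j+1}$ needs proof. There $g(s)-g(\tau)$ is a nonnegative combination of $d_j$ and $d_{j+1}$, and
$$\langle d_i,m_jd_j-m_{j+1}d_{j+1}\rangle\ge m_j\delta_j-m_{j+1}\ge0\quad\text{for }i=j,j+1.\qquad∎$$

**Lemma 11.** *Let $T$ be odd, that is, $\operatorname{Gr}T=-\operatorname{Gr}T$, and let $(\lambda,\beta)$ be any admissible pair. Let $\xi\not\equiv0$ be a regular Fitzpatrick curve of $T$, and put $r=\sup\|\xi\|$. Then there are $\gamma,\nu,q$ as in Lemma 7 such that $\|\gamma(s)\|\to Rr$ and $R\xi(0)$ is a weak cluster point of $\gamma$.*

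**Proof.** *Step 1: stationary completions of $\xi$.* As $T$ is odd, $-\xi$ is also a Fitzpatrick curve. By Remark 3, every finite linear combination of translates of $\xi$ is a multiple of a Fitzpatrick curve. By Lemma 8, its norm is nondecreasing. Polarization then shows that
$$\rho(h)=\lim_{\tau\to+\infty}\langle\xi(\tau+h),\xi(\tau)\rangle$$
exists, and for all finite families of real numbers $a_i,\tau_i$ we have
$$\Big\|\sum_ia_i\xi(\tau_i)\Big\|^2\le\sum_{i,l}a_ia_l\,\rho(\tau_i-\tau_l).\tag{10}$$
Moreover $|\rho|\le\rho(0)=r^2$. The function $\rho$ is smooth, being a pointwise limit of functions whose derivatives of each order are uniformly bounded.

Let $E\subseteq C$ be the closed span of the values of $\xi$. It is separable, and it is infinite-dimensional by Lemma 8. It is orthogonal to $T0$, by (4) with $w=0$ and the symmetry of $T0$. Fix an orthonormal basis $(b_i)_{i\geq1}$ of $E$. Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{b_1,\dots,b_k\}$ if $3\mid k$, and let $\Pi_k=0$ otherwise. Choose mutually orthogonal, infinite-dimensional closed subspaces $E_k\subseteq\overline{\operatorname{span}}\{b_i:i>k+2\}$.

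By (10), the continuous kernel $\rho(s-\tau)-\langle\Pi_k\xi(s),\Pi_k\xi(\tau)\rangle$ is positive semidefinite. Every such kernel on $\mathbb R$ is the Gram kernel of a curve in a separable Hilbert space [3]. So it equals $\langle V_k(s),V_k(\tau)\rangle$ for some $V_k:\mathbb R\to E_k$. The curves $U_k=\Pi_k\xi+V_k$ satisfy
$$\langle U_k(s),U_k(\tau)\rangle=\rho(s-\tau),\qquad\langle U_k(s),U_l(\tau)\rangle=0\quad\text{if }0<|k-l|\le2.\tag{11}$$
Inner products of difference quotients of $U_k$ are, up to sign, second difference quotients of $\rho$. Hence $U_k$ is $C^1$, with $\|U_k'\|^2=-\rho''(0)$.

The first $k$ coordinates of $(U_k,U_k')$ agree with those of $(\xi,\xi')$ if $3\mid k$, and vanish otherwise. Fix $(w,w^*)\in\operatorname{Gr}T$. It follows from (4) that, as $k\to+\infty$ and uniformly in $s$,
$$\langle U_k(s),w^*\rangle-\langle U_k'(s),w\rangle\le\begin{cases}\langle w,w^*\rangle+o(1)&\text{if }3\mid k,\\ o(1)&\text{otherwise.}\end{cases}\tag{12}$$

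*Step 2: choice of the scales.* Put $K=4r\big(r+\sqrt{-\rho''(0)}\big)$ and $\nu_0=q_1=1$. For $j=1,2,\dots$, make the following choices in order.

1. Set $q_{j+1}=\max\{2q_j,\,4K/\nu_{j-1}\}$.
2. Take $s_j=\Lambda(t_j)$ so large that $m_j\le1/j$, that $m_j\le\delta_{j-1}m_{j-1}$ if $j\ge2$, and that $q_{j+1}^2\int_{t_j}^{+\infty}\lambda/\beta\le2^{-j}$.
3. Take $\nu_j\in(0,\nu_{j-1}/2]$ so small that $\nu_j^2t_j\le2^{-j}$ and $\nu_jq_j\le r^2m_j\langle d_j,P_j\rangle$.

Let $\nu=\nu_j$ and $q=q_j$ on $I_j$. Then (d) holds. Define
$$\gamma(s)=\sum_kg_k(s)\,U_k(s-c_k).$$
By (11), $\|\gamma\|=r\|g\|\le r$ and $\|\gamma'\|\le r+\sqrt{-\rho''(0)}$. Moreover $\|\gamma(s)\|\to Rr$, and $\gamma(c_k)=\|g(c_k)\|U_k(0)\rightharpoonup R\xi(0)$ along the multiples of $3$.

*Step 3: conditions (a)–(c).* On $I_j\cup I_{j+1}$, at most three consecutive coordinates of $g$ occur. For $s,\tau$ in this interval, (11) gives
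$$\|\gamma(s)-\gamma(\tau)\|^2=\frac{r^2+\rho(s-\tau)}2\|g(s)-g(\tau)\|^2+\frac{r^2-\rho(s-\tau)}2\|g(s)+g(\tau)\|^2.$$
Replace $(s,\tau)$ by $(s+h,\tau+h)$ and differentiate at $h=0+$. Both coefficients are nonnegative and independent of $h$. By Lemma 10, the left-hand side of (a) is nonpositive, so (a) holds for these pairs.

If instead $s\in I_j$ and $\tau\in I_l$ with $l\ge j+2$, the left-hand side of (a) is at most $K$, while
$$(\nu_j-\nu_l)(q_l-q_j)\ge\tfrac14\nu_jq_{j+2}\ge K.$$
This proves (a). Condition (b) holds because, on $I_j$,
$$-\langle\gamma,\gamma'\rangle=r^2m_j\langle d_j,g\rangle\ge r^2m_j\langle d_j,P_j\rangle\ge\nu_jq_j.$$

For $w=0$, condition (c) follows from $E\perp T0$. For $w\ne0$, note that $g'\to0$ and that at each time at most one nonzero coordinate of $g$ has an index divisible by $3$. By (12), the upper limit of the left-hand side of (c) is at most $R\langle w,w^*\rangle<\langle w,w^*\rangle$. ∎

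We can now prove the main result. By a *linear* $T$ we mean a single-valued, densely defined linear operator. Then $-T$ generates a strongly continuous semigroup $S$ of linear contractions on $C$. The operators $S(s)^*S(s)$ decrease strongly to an operator $Q$ with $0\le Q\le\operatorname{Id}$, and
$$\|Q^{1/2}w\|=\lim_{s\to+\infty}\|S(s)w\|,\qquad S(s)^*QS(s)=Q.\tag{13}$$

**Theorem 12.** *Let $C$ be a closed hyperplane through the origin, and let $T$ be maximally monotone in $C$ and satisfy (H5).*

*(i) All trajectories of (3) converge weakly, for all admissible pairs and all realizations of $T$, if and only if $T$ has the Liouville property.*

*(ii) If $T$ is odd, the same equivalence holds for each fixed admissible pair.*

*(iii) Let $T$ be linear, and fix an admissible pair and $r>0$. Let $\Omega_r$ be the set of weak cluster points of all trajectories with $\lim\|x(t)\|\le r$, over all realizations of $T$. Then the norm closure of $\Omega_r$ is*
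$$\mathcal E_r=\{Q^{1/2}u:\ u\in C,\ \|u\|\le r\}.$$
*In particular, all trajectories of all realizations converge weakly if and only if $\|S(s)w\|\to0$ for every $w\in C$.*

*In each case, when the condition fails, weak convergence fails for a nonempty open set of initial points in a realization of the form (7).*

**Proof.** (i), (ii) Sufficiency is Theorem 6(i). If the Liouville property fails, Remark 3 gives a regular Fitzpatrick curve with $\xi(0)\ne0$. Apply Lemma 9 for (i) and Lemma 11 for (ii). Lemma 7, with $\varepsilon$ small, then yields trajectories with a nonzero weak cluster point. By Remark 2(b), they have no weak limit.

(iii) Replace $w$ by $\pm\varepsilon w$ in (4) and let $\varepsilon\downarrow0$. This shows that (4) is equivalent to
$$\langle\xi'(s),w\rangle=\langle\xi(s),Tw\rangle\qquad\forall s\in\mathbb R,\ \forall w\in\operatorname{dom}T.\tag{14}$$
For a Fitzpatrick curve and $w\in\operatorname{dom}T$, the function $\langle\xi(s),S(s)w\rangle$ is therefore constant. By (13), $|\langle\xi(0),w\rangle|\le\sup\|\xi\|\cdot\|Q^{1/2}w\|$. By Lemmas 4 and 5 and density, every $\bar x\in\Omega_r$ lies in $C$ and satisfies
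$$\langle\bar x,w\rangle\le r\|Q^{1/2}w\|\qquad\forall w\in C.$$
The right-hand side is the support function of the weakly compact convex set $\mathcal E_r$. Hence $\overline{\Omega_r}\subseteq\mathcal E_r$.

For the converse, note first that $0\in\Omega_r$: take (7), $A(w+cn)=Tw$ and $x_0=0$. Now let $y\in\operatorname{dom}T$ with $0<\|Q^{1/2}y\|<r$, and define
$$\xi(s)=R^{-1}S(\tau)^*QS(s+\tau)y\qquad\text{for any }\tau>|s|.$$
By (13), this does not depend on $\tau$. The curve $\xi$ is $C^1$, with $R\xi(0)=Qy\ne0$ and $R\|\xi\|\le\|Q^{1/2}y\|$. It satisfies $S(h)^*\xi(s+h)=\xi(s)$ for $h\ge0$. Pairing this identity with $w\in\operatorname{dom}T$ and differentiating at $h=0$ gives (14).

Approximate $\xi$ by regular curves as in Remark 3, and apply Lemmas 11 and 7. We obtain trajectories with $\lim\|x(t)\|\le r$ that have weak cluster points arbitrarily close in norm to $Qy$. The points $Qy$, together with $0$, are dense in $\mathcal E_r$, because $Q^{1/2}(\operatorname{dom}T)$ is dense in $(\ker Q^{1/2})^\perp$. Thus $\overline{\Omega_r}=\mathcal E_r$. Finally, $\mathcal E_r=\{0\}$ exactly when $Q=0$, that is, when $\|S(s)w\|\to0$ for all $w$. ∎

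**Remark 13.** (a) In (iii), the constrained flow *always* converges weakly, an instance of a classical fact about contractions [12]. Indeed, along an orbit $y$ the function $\langle y,Ty\rangle$ is integrable and uniformly continuous, so it tends to $0$. This quadratic form is convex and continuous on $\operatorname{Gr}T$, hence weakly lower semicontinuous there. By (H5), $(0,0)$ is the only weak cluster point of the bounded curve $(y,Ty)$.

(b) For a concrete case, let $\mathcal H=L^2(\mathbb R)\times\mathbb R$ and $C=L^2(\mathbb R)\times\{0\}$, and let
$$(Tw)(\tau)=\frac{dw}{d\tau}(\tau)+\frac{w(\tau)}{1+\tau^2},\qquad w\in H^1(\mathbb R).$$
This operator is strictly monotone, and $S$ is a damped translation. Here $Q^{1/2}$ is multiplication by $\exp(\arctan\tau-\pi/2)\ge e^{-\pi}$. All orbits of (2) tend weakly to $0$. Yet, for every admissible pair, $\overline{\Omega_r}$ contains the ball of radius $e^{-\pi}r$ in $C$.

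(c) Lemmas 7 and 11 use the lower bound in (H4) only through $\int\lambda/\beta<+\infty$. For odd $T$, the counterexamples therefore exist for all parameter functions that [9] allows with the penalty (7).

(d) For $T$ not odd, we have proved necessity only with the pair of Lemma 9. We make no claim of necessity without (H5). The operator $A$ of Lemma 7 need not be linear or everywhere defined, even when $T$ is.

## 4 An example with a bounded linear operator

In view of Remark 13(d), one may ask whether weak convergence of (2) passes to (3) for better behaved $A$. We show that it need not, even when $A$ is bounded and linear, so that the usual qualification conditions for $A+N_C$ hold.

Let $\mathcal G$ be the space of real functions in $L^2(\mathbb R)$ whose Fourier transform is supported in $[-1,1]$. In this section, $T$ denotes differentiation on $\mathcal G$. It is skew-adjoint with $\|T\|\le1$. Put
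$$\mathcal H=\mathcal G\times\mathcal G,\qquad C=\mathcal G\times\{0\},\qquad A(u,v)=(Tu+v,-u),\qquad D=0.$$
Then $A$ is bounded and skew-adjoint, and $A+N_C=T+N_C$ satisfies (H2). The constrained flow acts by translation, so all its orbits converge weakly to $0$.

Fix a Schwartz function $f\in\mathcal G$ with $\|f\|=1$. Write $f_s=f(\cdot-s)$ and $\rho(h)=\langle f_h,f\rangle$. Then $|\rho|\le\rho(0)=1$ and $\rho(h)=O(1/|h|)$. Let $m_j=2^{-j^2}$ for $j\ge0$, and take the polygonal curve $g$ of Section 3 with $s_j-s_{j-1}=1/m_j$. Define
$$u(s)=\sum_kg_k(s)f_{s-c_k},\qquad v(s)=-\sum_kg_k'(s)f_{s-c_k}.$$
On $I_j$ we have
$$u'=-Tu-v,\qquad v'=-Tv,\qquad\|u\|\le2,\qquad\|v'\|\le\|v\|\le2m_j.\tag{15}$$

Let $K_j$ be the closed convex hull of $\{0\}\cup\{v(s):s\ge s_{j-1}\}$, and set
$$\psi=\sum_{j\ge1}\frac{\varepsilon_j}2\operatorname{dist}(\cdot,K_j)^2,\qquad\varepsilon_j=\frac{c\,e^{-s_{j-1}}}{m_{j-1}}.$$
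Since $s_{j-1}\ge1/m_{j-1}$ for $j\ge2$, we can choose $c>0$ so that $\sum\varepsilon_j=1/2$. Then $\psi:\mathcal G\to[0,+\infty)$ is convex with $\frac12$-Lipschitz gradient, and it vanishes exactly on $\bigcap K_j=\{0\}$. We denote its Fenchel conjugate by $\psi^*$.

**Lemma 14.** *Each of the following functions of $s$ has an integrable majorant on $[0,+\infty)$:*

*(i) $e^s\psi(v(s))$;*

*(ii) $e^s\psi^*(e^{-s}p)$, for each fixed $p\in\mathcal G$;*

*(iii) $e^s\psi^*(e^{-s}p(s))-\langle p(s),v(s)\rangle$, where $p(s)=u(s)-v'(s)$.*

**Proof.** (i) The distance from $v(s)$ to $K_j$ vanishes for $s\ge s_{j-1}$ and is at most $\|v(s)\|$ before that time. So the $j$-th term of $\psi$ contributes at most $2\varepsilon_j\sum_{1\le i<j}m_i^2e^{s_i}$ to the integral. The ratio of consecutive terms $m_i^2e^{s_i}$ tends to $+\infty$. The contribution is therefore $O(\varepsilon_jm_{j-1}^2e^{s_{j-1}})=O(m_{j-1})$, which is summable.

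(ii) From $\psi\ge\frac{\varepsilon_j}2\operatorname{dist}(\cdot,K_j)^2$ we get $\psi^*\le\sigma_{K_j}+\|\cdot\|^2/(2\varepsilon_j)$. Hence, for $s\in I_j$ and any $p\in\mathcal G$,
$$e^s\psi^*(e^{-s}p)\le\sup_{\tau\in I_j}\langle p,v(\tau)\rangle^++2m_{j+1}\|p\|+\frac{e^{-s}}{2\varepsilon_j}\|p\|^2.\tag{16}$$
The integral of the last two terms over $I_j$ is at most $2\|p\|m_{j+1}/m_j+\|p\|^2m_{j-1}/(2c)$, which is summable.

For the first term, observe that $\Phi(\tau)=\langle p,f_\tau\rangle$ belongs to $H^1(\mathbb R)$. If $j\in\mathcal J_k$, the integral of the first term over $I_j$ is at most
$$\|d_j\|\Big(\sup_{I_j-c_k}|\Phi|+\sup_{I_j-c_{k+1}}|\Phi|\Big).$$
On an interval $I$ of length at least $1$ we have $\sup_I|\Phi|^2\le2\|\Phi\|_{H^1(I)}^2$. The intervals $I_j$ are disjoint, so the Cauchy–Schwarz inequality bounds the sum over $j\in\mathcal J_k$ by
$$2\sqrt2\,\|\Phi\|_{H^1(\mathbb R)}\Big(\sum_{j\in\mathcal J_k}\|d_j\|^2\Big)^{1/2}.$$
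This is summable in $k$ by (9).

(iii) Let $s,\tau\in I_j$ with $j\in\mathcal J_k$. The interval $[c_k,c_{k+1})$ contains $I_j$ and at least one of its neighbors. Hence $|s-\tau\pm(c_{k+1}-c_k)|\ge1/m_{j-1}$. The decay of $\rho$ and (15) give
$$\langle p(s),v(\tau)\rangle=m_j\langle g(s),d_j\rangle\,\rho(s-\tau)+O(m_jm_{j-1}).$$
Since $\langle g(s),d_j\rangle\ge0$ by Lemma 10, and $\rho\le\rho(0)$, it follows that
$$\sup_{\tau\in I_j}\langle p(s),v(\tau)\rangle^+-\langle p(s),v(s)\rangle=O(m_jm_{j-1}).$$
The integral of this expression over $I_j$ is $O(m_{j-1})$. As $p(s)$ is bounded, (16) completes the proof. ∎

**Theorem 15.** *Let $\mathcal H,C,A,D$ be as above, and let $B=\nabla\Psi$ with $\Psi(x_1,x_2)=\psi(x_2)$. Take $\mu=2$, $\lambda(t)=1/(1+t)$ and $\beta(t)=1+t$. Then (H1)–(H4) and $(H_{fitz})$ hold, and every orbit of (2) converges weakly to $0$. Nevertheless, for all $x_0$ in a nonempty open set, the trajectory of (3) has no weak limit.*

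**Proof.** As $\psi$ is convex with $\frac12$-Lipschitz gradient, it satisfies the standard inequality
$$\psi(b)\ge\psi(a)+\langle\nabla\psi(a),b-a\rangle+\|\nabla\psi(a)-\nabla\psi(b)\|^2\qquad\forall a,b\in\mathcal G.\tag{17}$$
Thus $B$ is $2$-cocoercive with $\operatorname{zer}B=C$, and (H1)–(H4) hold. In slow time, $\beta=1/\lambda=e^s$ and $dt=e^sds$.

For $z\in C$ and $(0,p)\in\operatorname{ran}N_C$, the gradient inequality gives $\varphi_B(z,(0,p))\le\psi^*(p)$, and $\sigma_C(0,p)=0$. So $(H_{fitz})$ follows from Lemma 14(ii), which is in fact the original integrability condition of [5].

Let $x=(x_1,x_2)$ be a trajectory. Put $y=(u,v)$ and $p=u-v'$, both evaluated at $\Lambda(t)$. By (15), between the jumps of $v$ we have $\dot y+\lambda Ay=-\lambda(0,p)$. With $F=Bx+\lambda Ay$, the monotonicity of $A$ gives
$$\langle x-y,\dot x+F\rangle\le-\langle\dot x,\dot x+F\rangle\le\tfrac14\|F\|^2\le\tfrac12\|\nabla\psi(x_2)\|^2+\tfrac12\lambda^2\|Ay\|^2.$$
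Applying (17) to $(a,b)=(x_2,v)$ and to $(a,b)=(0,v)$, we find
$$\langle v-x_2,\nabla\psi(x_2)\rangle+\tfrac12\|\nabla\psi(x_2)\|^2\le2\psi(v)-\psi(x_2).$$
These two estimates and Fenchel's inequality yield
$$\frac d{dt}\frac12\|x-y\|^2\le\psi^*(\lambda p)-\lambda\langle p,v\rangle+2\psi(v)+\frac12\lambda^2\|Ay\|^2.$$
By Lemma 14(i) and (iii), the right-hand side has a majorant $h\ge0$ that is integrable in $t$ and independent of $x$. The jump of $y$ at slow time $s_j$ has norm at most $4m_j$. Hence, for $t\ge t_0$,
$$\|x(t)-y(t)\|\le\Big(\|x(t_0)-y(t_0)\|^2+2\int_{t_0}^{+\infty}h\Big)^{1/2}+4\sum_{s_j>\Lambda(t_0)}m_j.$$

Take $t_0$ large. By Remark 2(a), there is a nonempty open set of initial points for which $\|x(t)-y(t)\|\le R/2$ for all $t\ge t_0$. Since $(u(c_k),v(c_k))\to(Rf,0)$ in norm, each such trajectory has a weak cluster point of norm at least $R/2$. By Remark 2(b), it has no weak limit. ∎
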